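\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Gr}{\operatorname{Gr}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{innerasmp}{Assumption}
\newenvironment{asmp}[1]
  {\renewcommand\theinnerasmp{#1}\innerasmp}{\endinnerasmp}

\begin{document}

\begin{frontmatter}
\title{Reduction of weakly continuous MDPs with bounded regeneration times
to discounted MDPs without an isolated state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feinberg and Huang reduced weakly continuous average-cost Markov decision
processes (MDPs) to weakly continuous discounted MDPs when an isolated state
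is reached in uniformly bounded expected time. This note removes the isolation
hypothesis and keeps the discount factor. It suffices that the process
regenerates, at any fixed distribution, in uniformly bounded expected time, and
that the costs are nonnegative and $\mathbb{K}$-inf-compact. The reduction adds
a real coordinate to the state and a measure to the action. A compact example
shows that neither enlargement can be avoided by cost-independent reductions
that rescale the costs continuously and preserve the optimal value for all
continuous costs. For compact, continuously varying action sets, we also
characterize when the original transformation is weakly continuous. In that
setting, local boundedness of the weight function replaces two continuity
hypotheses in the total-cost reduction, at the price of an arbitrarily small
increase in the discount factor. The results are applied to a lost-sales
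inventory problem whose demand may have atoms.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An exact reduction of an undiscounted Markov decision process (MDP) to a
discounted one makes the theory of discounted MDPs available for it. On general
state spaces that theory needs continuity and compactness, so the reduction
should preserve these properties. This note studies when and how weak
continuity of the transitions can be preserved.

For total costs, the standard reduction is the Hoffman--Veinott (HV)
transformation of a transient MDP \cite{Vei,FH1}. Feinberg and Huang
\cite[Theorem~2]{FH2} showed that it preserves weak continuity if the weight
function in the transience condition and its integral with respect to the
transition kernel are both continuous.

For average costs, Ross \cite{Ross} and Gubenko and Shtatland \cite{GS} gave
reductions under a one-step minorization that holds at all state-action pairs;
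see \cite{KY} for a recent use with weakly continuous kernels. For finite
models, Akian and Gaubert \cite{AG} needed only a state $\ell$ that is
recurrent under all stationary policies. Their idea is the basis of the HV-AG
transformation \cite{FH1}, which has discount factor $(K-1)/K$ when the
expected hitting times of $\ell$ are at most $K$. The average-cost optimality
equation for weakly continuous kernels has also been obtained without a
reduction, under drift or equicontinuity conditions \cite{JN,Vega,FKP}.

The closest earlier result is \cite[Theorem~6]{FH2}. It states that, for
compact and continuously varying action sets, the HV-AG transformation
preserves weak continuity if $\ell$ is an \emph{isolated} point. This excludes
every connected state space with more than one point. Without isolation the
maximal hitting time may be discontinuous \cite[Remark~5]{FH2}, which leaves
the question of whether some other weakly continuous reduction exists. We prove
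the following for weakly continuous kernels.
\begin{enumerate}[1.]
\item Such a reduction exists, with the same discount factor, on enlarged state
and action spaces (Theorem~\ref{thm:main}). The state $\ell$ can be replaced by
a regeneration distribution, and the regeneration probabilities need only be
measurable. The costs are nonnegative and $\mathbb{K}$-inf-compact, so they may
be unbounded and the action sets may be noncompact.
\item Both spaces have to be enlarged in general (Theorem~\ref{thm:no}). This
is proved for the class of cost-independent continuous reductions defined in
Section~\ref{sec:no}.
\item For compact, continuously varying action sets, Theorem~\ref{thm:hvag}
gives a necessary and sufficient condition for the HV-AG transformation itself
to preserve weak continuity.
\item For the same action sets, the total-cost reduction needs only a locally
bounded weight function, if the discount factor is strictly larger than the
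least one allowed in \cite{FH2} (Theorem~\ref{thm:total}).
\end{enumerate}
The regeneration condition is the familiar one behind Nummelin's splitting
\cite{Num}; conditions of this type are used for MDPs in \cite{Vega}. Carrying
a budget in the state, and letting the controller allocate it among the
successor states, is a device from constrained dynamic programming
\cite{PM,CB}. Here it is applied to the time until regeneration.

Section~\ref{sec:model} introduces the model. Total costs are treated in
Section~\ref{sec:total}, and average costs in Section~\ref{sec:avg}.
Section~\ref{sec:inv} gives the application to inventory control. A
measurability argument is deferred to the Appendix.

\section{Model description}\label{sec:model}

The state space $\X$ and the action space $\A$ are Borel subsets of Polish
spaces. The actions available at $x$ form a set $A(x)$. We assume that
$\Gr(A):=\{(x,a):a\in A(x)\}$ is Borel and that the set $\F$ of
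\emph{stationary policies}, i.e., Borel maps $\phi$ with $\phi(x)\in A(x)$, is
nonempty. The one-step cost $c:\Gr(A)\to[0,\infty)$ is Borel. The transition
kernel $q$ is a Borel kernel from $\Gr(A)$ to $\X$ whose mass
$\alpha(x,a):=q(\X|x,a)$ is bounded. It is \emph{stochastic} if
$\alpha\equiv1$.

For a nonnegative kernel $r$ from $\Gr(A)$ to $\X$ and $\phi\in\F$, write
\[
R_\phi u(x):=\int u(y)\,r(dy|x,\phi(x)),\qquad
U_ru(x):=\sup_{a\in A(x)}\int u(y)\,r(dy|x,a).
\]
The operator $Q_\phi$ is defined from $q$ in the same way. We also write
$c_\phi(x):=c(x,\phi(x))$, $\e\equiv1$, $\nu(f):=\int f\,d\nu$, and
$\beta_K:=(K-1)/K$. The abbreviations l.s.c.\ and u.s.c.\ stand for lower and
upper semicontinuous.

\subsection{Objective functions}

A policy $\pi$ may be randomized and history-dependent. Let $\E_x^\pi$ be the
expectation determined by $\pi$, the initial state $x$, and the transition
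probabilities $q/\alpha$, taken to be any fixed distribution where $\alpha=0$.
The \emph{total cost} and, for stochastic $q$, the \emph{average cost} are
\[
v^\pi(x):=\E_x^\pi\sum_{n=0}^\infty
 \Big(\prod_{k<n}\alpha(x_k,a_k)\Big)c(x_n,a_n),\qquad
w^\pi(x):=\limsup_{N\to\infty}\frac1N\E_x^\pi\sum_{n<N}c(x_n,a_n).
\]
A policy is \emph{optimal} for a criterion if it minimizes that criterion at
every initial state. Let $v:=\inf_\pi v^\pi$. A \emph{discounted} MDP is a
total-cost MDP with $q=\beta p$, where $p$ is stochastic and $\beta\in(0,1)$.

\subsection{Continuity assumptions}

The kernel $q$ is \emph{weakly continuous} if $\int f(y)\,q(dy|x,a)$ is
continuous on $\Gr(A)$ for each bounded continuous $f$. The first assumption
below is the one used in \cite{FH2}. It implies the second, which comes from
\cite{FKZ}.

\begin{asmp}{WC}
(i) The map $x\mapsto A(x)$ is compact-valued and continuous. (ii) The kernel
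$q$ is weakly continuous. (iii) The function $c$ is l.s.c.
\end{asmp}

\begin{asmp}{W*}
The kernel $q$ is weakly continuous, and $c$ is $\mathbb{K}$-inf-compact. The
latter means that $c$ is l.s.c.\ and that, if $x_n\to x$ in $\X$,
$a_n\in A(x_n)$, and $\sup_nc(x_n,a_n)<\infty$, then $\{a_n\}$ has a limit
point in $A(x)$.
\end{asmp}

We use the following known facts; see \cite{FKZ}, Lemma~3.4 and Theorem~4.1 in
the arXiv version.

\begin{prp}\label{prp:fkz}
Consider a discounted MDP that satisfies Assumption~W*, with costs that are
bounded below and may equal $+\infty$. Its optimality operator preserves the
class of l.s.c.\ functions that are bounded below, and on this class the
infimum over actions is attained. Value iteration from zero converges pointwise
to the value function, which is l.s.c.\ and satisfies the optimality equation.
Stationary optimal policies exist, and they are exactly the stationary policies
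that attain the minimum in this equation.
\end{prp}

\section{Total costs}\label{sec:total}

The next proposition is used for both criteria. Versions under compactness and
continuity assumptions appear in \cite{FH1,FH2}. The proof is in the Appendix.

\begin{prp}\label{prp:mu}
Let $r$ be a nonnegative Borel kernel, let $V:\X\to[1,\infty)$ be Borel, and
suppose that $\sum_{n\ge0}R_\phi^nV\le KV$ for all $\phi\in\F$. Then there is a
universally measurable function $\mu$ with $V\le\mu\le KV$ and
$\mu\ge V+U_r\mu$. Consequently,
\begin{equation}\label{eq:geom}
U_r^n\e\le K\beta_K^nV,\qquad n=0,1,\dots.
\end{equation}
\end{prp}

\begin{asmp}{T}
There are a locally bounded Borel function $V:\X\to[1,\infty)$ and a constant
$K$ such that $\sum_{n\ge0}Q_\phi^nV\le KV$ for all $\phi\in\F$.
\end{asmp}

In \cite[Theorem~2]{FH2}, both $V$ and $\int V(y)\,q(dy|x,a)$ are also required
to be continuous.

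\subsection{HV transformation}

Let $\tilde\beta\in(0,1)$. A \emph{$\tilde\beta$-weight} is a Borel function
$\mu:\X\to[1,\infty)$ with $U_q\mu\le\tilde\beta\mu$. Given such a function,
the HV transformation produces the $\tilde\beta$-discounted MDP with
\[
\tilde c(x,a):=\frac{c(x,a)}{\mu(x)},\qquad
\tilde p(dy|x,a):=\frac{\mu(y)\,q(dy|x,a)}{\tilde\beta\mu(x)}\quad\text{on }\X.
\]
The remaining probability goes to an added isolated, cost-free, absorbing
state. The factors $\mu$ cancel along trajectories, so the discounted cost of
each policy $\pi$ is $v^\pi/\mu$. Define
\[
\beta_*:=\inf\Big\{b>0:\ \sup_nb^{-n}U_q^n\e\ \text{is locally bounded on }\X\Big\}.
\]

\begin{thm}\label{thm:total}
Suppose Assumptions~WC(i,ii) hold. If $\beta_*<\tilde\beta<1$, there is a
continuous $\tilde\beta$-weight for which $\tilde p$ is weakly continuous. If
$\tilde\beta<\beta_*$, there is no continuous $\tilde\beta$-weight.
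Assumption~T implies $\beta_*\le\beta_K$.
\end{thm}

\begin{proof}
The functions $g_n:=U_q^n\e$ are bounded, and they are continuous by Berge's
maximum theorem. If $\tilde\beta>\beta_*$, the series
$\mu:=\sum_{n\ge0}\tilde\beta^{-n}g_n$ converges locally uniformly. Hence $\mu$
is continuous, and
$U_q\mu\le\sum_n\tilde\beta^{-n}g_{n+1}=\tilde\beta(\mu-1)$. For bounded
continuous $f$,
\[
\int f(y)\mu(y)\,q(dy|x,a)=\sum_{n\ge0}\tilde\beta^{-n}\int f(y)g_n(y)\,q(dy|x,a).
\]
The $n$th term is continuous and has absolute value at most
$\|f\|_\infty\tilde\beta^{-n}g_{n+1}(x)$. This series therefore also converges
locally uniformly, and $\tilde p$ is weakly continuous. The second statement
holds because every $\tilde\beta$-weight satisfies $g_n\le\tilde\beta^n\mu$.
The third follows from \eqref{eq:geom}.
\end{proof}

\begin{cor}
Suppose Assumptions~T and WC hold, and let $\tilde\beta\in(\beta_K,1)$. Then
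\[
v(x)=\min_{a\in A(x)}\Big[c(x,a)+\int v(y)\,q(dy|x,a)\Big],\qquad x\in\X.
\]
Stationary total-cost optimal policies exist, and they coincide with the
stationary optimal policies of the discounted MDP in Theorem~\ref{thm:total}.
\end{cor}

\begin{proof}
Apply Proposition~\ref{prp:fkz} to that MDP and multiply its optimality
equation by $\mu$.
\end{proof}

\section{Average costs per unit time}\label{sec:avg}

\begin{asmp}{R}
There are a probability measure $\nu$ on $\X$, a Borel function
$s:\Gr(A)\to[0,\infty)$, and a constant $K$ such that the kernel
$r(\cdot|x,a):=q(\cdot|x,a)-s(x,a)\nu$ is nonnegative and
$\sum_{n\ge0}R_\phi^n\e\le K$ for all $\phi\in\F$.
\end{asmp}

For stochastic $q$, this says that the process restarts from $\nu$ with
probability $s(x,a)$, and that the expected time until a restart is at most
$K$. The hitting-time Assumption~HT of \cite{FH2} is the case $\nu=\delta_\ell$
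and $s(x,a)=q(\{\ell\}|x,a)$.

\subsection{Budget transformation}

Suppose Assumption~R holds. By Proposition~\ref{prp:mu}, we can fix a
universally measurable $\mu:\X\to[1,K]$ with $\mu\ge1+U_r\mu$. Let $\Y$ be any
closed subset of $\X\times[1,K]$ that contains
\[
E:=\{(x,m):\mu(x)\le m\le K\}.
\]
The choice $\Y=\X\times[1,K]$ is always allowed, and then the construction uses
neither $\mu$ nor $s$. We call $m$ the \emph{budget}.

Give the finite nonnegative measures $\lambda$ on $\Y$ the weak topology, and
let $\lambda_\X$ denote the marginal on $\X$. For $(x,m)\in\Y$, let $L(x,m)$ be
the set of pairs $(a,\lambda)$ such that $a\in A(x)$ and
\begin{equation}\label{eq:L}
\int_\Y m'\,\lambda(dy,dm')=m-1,\qquad
\lambda_\X=q(\cdot|x,a)+[\lambda(\Y)-\alpha(x,a)]\,\nu.
\end{equation}
Thus one unit of the budget is spent and the rest is distributed over the
successor states, after a multiple of $\nu$ has been added to or removed from
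$q(\cdot|x,a)$.

The new state space is $\Y\cup\{\bar x\}$, where $\bar x$ is isolated. Choose a
positive discount factor $\bar\beta\in[\beta_K,1)$. At $(x,m)$, each
$(a,\lambda)\in L(x,m)$ is an action, with
\[
\bar c:=\frac{c(x,a)}{m},\qquad
\bar p(dy,dm'):=\frac{m'\,\lambda(dy,dm')}{\bar\beta m}\quad\text{on }\Y,\qquad
\bar p(\{\bar x\}):=1-\frac{m-1}{\bar\beta m}.
\]
Since $L(x,m)$ may be empty, we add an isolated action $\bar a$ that is
available everywhere and leads to $\bar x$. Its cost is $+\infty$ on $\Y$ and
$0$ at $\bar x$, where it is the only action. Let $\bar v$ be the value
function of this discounted MDP.

Two properties of $L$ will be used repeatedly. First, if $(x,m)\in E$, then
every $a\in A(x)$ occurs in $L(x,m)$. Indeed, let
\[
t:=\frac{m-1-\int\mu(y)\,r(dy|x,a)}{\nu(\mu)}\ \ge0,
\]
and let $\lambda^{x,m,a}$ be the image of $r(\cdot|x,a)+t\nu$ under
$y\mapsto(y,\mu(y))$. This measure is carried by $E$ and satisfies
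\eqref{eq:L}. Second, if $u\in\R$ and $g$ is universally measurable, bounded
below, and has $\nu(g)=0$, then \eqref{eq:L} gives
\begin{equation}\label{eq:affine}
\int_\Y[um'+g(y)]\,\lambda(dy,dm')=u(m-1)+\int g(y)\,q(dy|x,a),
\qquad(a,\lambda)\in L(x,m).
\end{equation}

\begin{thm}\label{thm:main}
Suppose Assumptions~R and W* hold.
\begin{enumerate}[(i)]
\item The kernel $\bar p$ is stochastic and weakly continuous, and the
discounted MDP satisfies Assumption~W*. In particular, it has a stationary
optimal policy. Under Assumption~WC(i), the map $L$ is compact-valued and
u.s.c.
\item Let $w:=\int\bar v(y,K)\,\nu(dy)$, and suppose $w<\infty$. Then
$h(x):=K[\bar v(x,K)-w]$ is l.s.c.\ and bounded below, possibly with infinite
values. On $\Y$ we have $\bar v(x,m)\ge w+h(x)/m$, with equality on $E$.
Moreover,
\begin{equation}\label{eq:acoe}
w+h(x)=\min_{a\in A(x)}\Big[c(x,a)+\int h(y)\,q(dy|x,a)\Big],\qquad x\in\X.
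\end{equation}
\item Suppose $w<\infty$, $(x,m)\in E$, and $h(x)<\infty$. An action $a$
attains the minimum in \eqref{eq:acoe} if and only if some $(a,\lambda)$
attains the minimum in the discounted optimality equation at $(x,m)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The equations \eqref{eq:L} are preserved under limits of $(x,m,a,\lambda)$
with $(x,a)\in\Gr(A)$, so the graph of $L$ is Borel. The kernel $\bar p$ is
stochastic by \eqref{eq:L} and the inequality $m-1\le\bar\beta m$. It is weakly
continuous because $m'$ is bounded and continuous on $\Y$. The cost $\bar c$ is
l.s.c.

Let $(x_n,m_n)\to(x,m)$ in $\Y$ and $(a_n,\lambda_n)\in L(x_n,m_n)$, with
$c(x_n,a_n)$ bounded. We have $\lambda_n(\Y)\le K-1$. Passing to a subsequence,
we may assume that $a_n\to a\in A(x)$ and that $\lambda_n(\Y)$ converges. By
\eqref{eq:L}, the marginals of $\lambda_n$ on $\X$ converge weakly to a finite
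measure. Every finite measure on $\X$ is tight, and a weakly convergent
sequence of tight measures with a tight limit is uniformly tight (Le Cam's
theorem \cite[Theorem~11.5.3]{Dud}). Since $[1,K]$ is compact and $\Y$ is
closed, $\{\lambda_n\}$ is uniformly tight on $\Y$. By Prokhorov's theorem it
has a limit point $\lambda$, and $(a,\lambda)\in L(x,m)$. This verifies
Assumption~W*. Under WC(i) the same argument needs no bound on the costs, which
proves the claim about $L$.

(ii) Put $J(x,m):=m\bar v(x,m)$ and, with $\inf\emptyset=+\infty$,
\[
SF(x,m):=\inf_{(a,\lambda)\in L(x,m)}\Big[c(x,a)+\int F\,d\lambda\Big],\qquad
Tg(x):=\inf_{a\in A(x)}\Big[c(x,a)+\int g(y)\,q(dy|x,a)\Big].
\]
By Proposition~\ref{prp:fkz}, $J$ is l.s.c., $J=SJ$, and $S^n0\uparrow J$. For
$u\ge0$ let
\[
g_u(x):=\min\{J(x,m)-um:\ (x,m)\in\Y\}.
\]
This function is l.s.c., because $\Y$ is closed and $[1,K]$ is compact. It
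satisfies $g_u\ge-uK$, and
\[
g_u-K(u'-u)\le g_{u'}\le g_u-(u'-u),\qquad u'\ge u.
\]
The hypothesis $w<\infty$ will be used only through its consequence
\begin{equation}\label{eq:fin}
\nu(g_0)<\infty.
\end{equation}
By \eqref{eq:fin}, the function $u\mapsto\nu(g_u)$ is finite and continuous, is
nonnegative at $0$, and tends to $-\infty$. Fix $u\ge0$ with $\nu(g_u)=0$, and
write $g:=g_u$.

We have $J(x,m)\ge um+g(x)$ on $\Y$. Hence $J=SJ$ and \eqref{eq:affine} give
$J(x,m)\ge u(m-1)+Tg(x)$. Subtracting $um$ and minimizing over $m$ yields
\begin{equation}\label{eq:ineq}
u+g\ge Tg.
\end{equation}
We next show by induction that
\begin{equation}\label{eq:ind}
S^n0(x,m)\le um+g(x)+uK\bar\beta^nm,\qquad(x,m)\in E.
\end{equation}
For $n=0$ this follows from $g\ge-uK$. Suppose it holds for $n$. Use the
actions $(a,\lambda^{x,m,a})$, whose measures are carried by $E$, together with
\eqref{eq:affine} and $m-1\le\bar\beta m$. This gives
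\begin{equation}\label{eq:step}
S^{n+1}0(x,m)\le u(m-1)+Tg(x)+uK\bar\beta^{n+1}m,\qquad(x,m)\in E.
\end{equation}
By \eqref{eq:ineq}, the bound \eqref{eq:ind} holds for $n+1$. Letting
$n\to\infty$ in \eqref{eq:step}, we obtain
\[
um+g(x)\le J(x,m)\le u(m-1)+Tg(x)\le um+g(x),\qquad(x,m)\in E.
\]
So equality holds throughout. Taking $m=K$ and integrating with respect to
$\nu$ shows that $w=u$, and then $h=g$. Thus $w+h=Th$. The infimum in $Th(x)$
is trivially attained if $h(x)=\infty$. Otherwise it is attained by the
argument for (iii) below and Proposition~\ref{prp:fkz}.

(iii) For $(a,\lambda)\in L(x,m)$, the preceding identities and
\eqref{eq:affine} give
\[
c(x,a)+\int J\,d\lambda\ \ge\ w(m-1)+c(x,a)+\int h(y)\,q(dy|x,a)
\ \ge\ w(m-1)+Th(x)=J(x,m).
\]
The first inequality is an equality for $\lambda=\lambda^{x,m,a}$. The second
is an equality exactly when $a$ attains $Th(x)$.
\end{proof}

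\begin{cor}\label{cor:main}
Suppose Assumptions~R and W* hold and $q$ is stochastic. Let $\bar\phi$ be a
stationary optimal policy for the discounted MDP. Let $\phi(x)$ be the
$\A$-component of $\bar\phi(x,K)$; where $\bar\phi(x,K)=\bar a$, use any fixed
stationary policy.
\begin{enumerate}[(i)]
\item For all $\pi$ and $x$ we have $w^\pi(x)\ge w$, whether or not $w$ is
finite.
\item If $w<\infty$ and $h(x)<\infty$, then $w^\phi(x)=w$.
\item Suppose that, for some $\psi\in\F$, the cost until regeneration
$G_\psi:=\sum_{n\ge0}R_\psi^nc_\psi$ is finite everywhere and $\nu$-integrable,
as is the case when $c$ is bounded. Then $w$ and $h$ are finite, and $\phi$ is
average-cost optimal.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Since $h$ may be unbounded, we approximate $J$ from below. Let $F_0:=0$ and
$F_{n+1}:=\min\{n+1,SF_n\}$. These functions are bounded and l.s.c., they
increase to a limit $F\le J$, and $F_n\le SF_n$.

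Suppose $F(x,m)<\infty$. For large $n$ we have $F_{n+1}(x,m)=SF_n(x,m)$, and
this infimum is attained at some $(a_n,\lambda_n)$ with $c(x,a_n)\le F(x,m)$.
By Theorem~\ref{thm:main}(i), these actions have a limit point
$(a,\lambda)\in L(x,m)$. Lower semicontinuity gives
$c(x,a)+\int F_k\,d\lambda\le F(x,m)$ for every $k$. Hence $SF\le F$. It
follows that $S^n0\le F$ for all $n$, so $F=J$.

Define
\[
f_n(x):=F_n(x,\mu(x)),\qquad u_n:=\nu(f_n)/\nu(\mu),\qquad h_n:=f_n-u_n\mu.
\]
Each $h_n$ is bounded and universally measurable, and $\nu(h_n)=0$. Apply
$F_n\le SF_n$ at $(x,\mu(x))$ with the action $(a,\lambda^{x,\mu(x),a})$. By
\eqref{eq:affine},
\begin{equation}\label{eq:sub}
u_n+h_n(x)\le c(x,a)+\int h_n(y)\,q(dy|x,a),\qquad(x,a)\in\Gr(A).
\end{equation}
Taking expectations and summing over time gives $w^\pi(x)\ge u_n$. By monotone
convergence,
\[
u_n\uparrow u_\infty:=\frac1{\nu(\mu)}\int J(y,\mu(y))\,\nu(dy).
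\]
If $u_\infty=\infty$, there is nothing more to prove. Otherwise \eqref{eq:fin}
holds, and the proof of Theorem~\ref{thm:main}(ii) shows that $w<\infty$ and
$J(y,\mu(y))=w\mu(y)+h(y)$. Hence $u_\infty=w$. In this case also $h_n\to h$
pointwise.

(ii) By Theorem~\ref{thm:main}(iii), $w+h\ge c_\phi+Q_\phi h$ everywhere.
Iterating this inequality and using that $h$ is bounded below gives
$w^\phi(x)\le w$.

(iii) Since $\nu(h_n)=0$, we may replace $q$ by $r$ in \eqref{eq:sub}. Iterate
under $\psi$ and use that $R_\psi^kh_n\to0$ as $k\to\infty$. This gives
$u_n+h_n\le G_\psi$, and so $u_n\le\nu(G_\psi)$. By the last part of the proof
of (i), $w<\infty$ and $h\le G_\psi$.
\end{proof}

\subsection{HV-AG transformation}

We now determine when the HV-AG transformation, which keeps the original states
and actions, is sufficient. Fix $\ell\in\X$ and $K\ge1$. An
\emph{$(\ell,K)$-weight} is a Borel function $\mu:\X\to[1,K]$ such that
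\[
\mu(x)\ge1+\int_{\X\setminus\{\ell\}}\mu(y)\,q(dy|x,a),\qquad(x,a)\in\Gr(A).
\]
Given such a weight and a positive $\hat\beta\in[\beta_K,1)$, the HV-AG
transformation \cite{FH1,FH2} adds an isolated, cost-free, absorbing state
$\hat x$ and uses the costs $c(x,a)/\mu(x)$. Its transition probabilities
$\hat p$ are determined by
\begin{equation}\label{eq:hvag}
\hat\beta\mu(x)\int_\X f(y)\,\hat p(dy|x,a)
=\int[f(y)-f(\ell)]\mu(y)\,q(dy|x,a)+[\mu(x)-1]f(\ell)
\end{equation}
for bounded Borel $f$, with the remaining probability assigned to $\hat x$.

\begin{thm}\label{thm:hvag}
Suppose Assumptions~WC(i,ii) hold.
\begin{enumerate}[(i)]
\item Some $(\ell,K)$-weight makes $\hat p$ weakly continuous if and only if
Assumption~R holds with this $K$, with $\nu=\delta_\ell$, and with a continuous
function $s$.
\item Let $\X$ be compact, and let $s_*$ be the largest l.s.c.\ minorant of
$(x,a)\mapsto q(\{\ell\}|x,a)$. The conditions in (i) hold for some $K$ if and
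only if Assumption~R holds with $\nu=\delta_\ell$, $s=s_*$, and some constant.
\item Suppose $\hat p$ is weakly continuous, $q$ is stochastic, and $c$ is
bounded and l.s.c. Then the discounted MDP has a stationary optimal policy, and
every such policy is average-cost optimal.
\end{enumerate}
\end{thm}

If $\ell$ is isolated, then $q(\{\ell\}|\cdot)$ is continuous. Statement (i)
therefore contains the weak continuity assertion of \cite[Theorem~6]{FH2}.

\begin{proof}
The kernel $\hat p$ is weakly continuous if and only if $\mu$ is continuous.
Sufficiency is clear from \eqref{eq:hvag}. For necessity, take $f=\e$. Then
$(x,a)\mapsto1-1/\mu(x)$ is continuous on $\Gr(A)$, and so $\mu$ is continuous
by WC(i).

(i) Given a continuous weight, let
\[
s(x,a):=\frac1{\mu(\ell)}\Big[1+\int\mu(y)\,q(dy|x,a)-\mu(x)\Big]^+ .
\]
This function is continuous and is at most $q(\{\ell\}|x,a)$. The kernel
$r=q-s\delta_\ell$ satisfies $\mu\ge1+U_r\mu$, which gives
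$\sum_nR_\phi^n\e\le\mu\le K$.

Conversely, if $s$ is continuous, then $r$ is weakly continuous. The functions
$u_0:=0$ and $u_{n+1}:=1+U_ru_n$ are continuous by Berge's theorem. By
Proposition~\ref{prp:mu}, $u_n\le K$ and
$0\le u_{n+1}-u_n\le U_r^n\e\le K\beta_K^n$. Their limit $\mu$ is therefore
continuous and satisfies $\mu=1+U_r\mu$. Since $r$ and $q$ agree on
$\X\setminus\{\ell\}$, it is an $(\ell,K)$-weight.

(ii) A continuous $s$ as in (i) satisfies $s\le s_*$, which proves necessity.
For sufficiency, choose continuous functions $0\le s_k\uparrow s_*$, and let
$r_k:=q-s_k\delta_\ell$ and $r:=q-s_*\delta_\ell$. The functions $U_{r_k}^n\e$
are continuous. The maxima of a decreasing sequence of continuous functions on
a compact set converge to the maximum of the limit. Applying this on each
$A(x)$ shows, by induction on $n$, that $U_{r_k}^n\e\downarrow U_r^n\e$ as
$k\to\infty$.

By \eqref{eq:geom}, there is an $n$ with $U_r^n\e<1/2$ on $\X$. The increasing
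open sets $\{U_{r_k}^n\e<1/2\}$ cover $\X$, so one of them equals $\X$. For
that $k$, Assumption~R holds with $s_k$ and the constant
$2\sum_{j<n}(\sup\alpha)^j$.

(iii) Proposition~\ref{prp:fkz} applies, and the discounted value $\hat v$ is
bounded. Multiply its optimality equation by $\mu(x)$ and use \eqref{eq:hvag}.
This gives \eqref{eq:acoe} with $w=\hat v(\ell)$ and
$h=\mu\,[\hat v-\hat v(\ell)]$, with the same minimizers. Since $h$ is bounded,
summing over time shows that $w^\pi\ge w$ for all $\pi$, with equality for
stationary policies that attain the minimum.
\end{proof}

\subsection{Necessity of enlarging both spaces}\label{sec:no}

Let $I:=[0,1/4]$ and $\Omega:=[0,1]$. Let $\mathbb{B}$ be the set of
$1$-Lipschitz functions $a:\Omega\to I$ such that $\{a>0\}$ has Lebesgue
measure $|\{a>0\}|\le1/2$. By the Arzel\`a--Ascoli theorem and Fatou's lemma,
$\mathbb{B}$ is compact in the uniform norm. Consider the MDP with
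\[
\X:=I\sqcup(\Omega\times I),\qquad\ell:=0\in I,\qquad
A(x)\equiv\A:=\mathbb{B}\sqcup\{a_*\},
\]
where $\sqcup$ denotes the topological disjoint union. The action $a_*$ moves
every state to $\ell$. An action $a\in\mathbb{B}$ moves each $z\in I$ to
$(\omega,a(\omega))$, where $\omega$ is uniform on $\Omega$, and it moves
$(\omega,z)$ to $z$.

Both spaces are compact and $q$ is weakly continuous. Let
$N:=\Omega\times\{0\}$. The function $\mu$ that equals $4$ on $I$, $1$ on $N$,
and $5$ elsewhere is an $(\ell,5)$-weight. Thus Assumption~HT holds with $K=5$.
For nonnegative l.s.c.\ costs, the only hypothesis of \cite[Theorem~6]{FH2}
that fails is the isolation of $\ell$.

A \emph{continuous reduction} of this MDP consists of the following objects,
none of which depends on the cost function.
\begin{itemize}
\item A Borel state space $\Y\cup\{\bar x\}$, where $\bar x$ is isolated,
cost-free, and absorbing, and an initial distribution $\eta$ on $\Y$.
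\item A u.s.c.\ map $y\mapsto\bar A(y)$ whose values are nonempty compact
subsets of a Borel action space, weakly continuous transition probabilities
$\bar p$, and a discount factor $\beta\in(0,1)$.
\item Continuous maps $\xi(y)\in\X$ and $\zeta(y,b)\in\A$, and a bounded
continuous function $\rho(y,b)>0$, defined for $y\in\Y$ and $b\in\bar A(y)$,
such that $\zeta(y,\bar A(y))=\A$ for each $y\in\Y$.
\end{itemize}
For every continuous $c:\X\times\A\to\R$, we require that the discounted value
function for the costs $\rho(y,b)\,c(\xi(y),\zeta(y,b))$ have $\eta$-integral
equal to $\inf_\pi w^\pi(\ell)$. No correspondence between optimal policies is
required.

\begin{thm}\label{thm:no}
The MDP above has a continuous reduction with $\beta=4/5$. It has no continuous
reduction, with any discount factor, in which either
\begin{enumerate}[(a)]
\item the states are unchanged, i.e., $\Y=\X$ and $\xi$ is the identity; or
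\item the actions are unchanged, i.e., $\bar A(y)=\A$ and $\zeta(y,a)=a$ for
all $y\in\Y$.
\end{enumerate}
\end{thm}

\begin{proof}
The weight $\mu$ above is l.s.c., so $E$ is closed. Apply the budget
transformation with $\Y=E$. The sets $L(x,m)$ are then nonempty, so $\bar a$
can be deleted on $\Y$. Take $\eta=\delta_{(\ell,5)}$ and $\rho=1/m$, and let
$\xi$ and $\zeta$ be the projections. For $c\ge0$, the requirements follow from
Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Since
$1/m+\bar\beta\,\bar p(\Y)=1$ for every action, the costs $1/m$ have discounted
total $1$ under every policy. Adding a constant to $c$ therefore extends the
result to all continuous $c$.

Now consider an arbitrary continuous reduction, with state process $y_n$. Call
a Borel set $W\subseteq\Y$ \emph{accessible} if
$\mathbb{P}_\eta^\pi\{y_n\in W\}>0$ for some $\pi$ and $n$. A countable union
of inaccessible sets is inaccessible. Steps 1--3 show that
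\begin{equation}\label{eq:open}
\text{there is an accessible open set }O\subseteq\Y\text{ such that }
O\setminus\xi^{-1}(N)\text{ is inaccessible.}
\end{equation}
Steps 4 and 5 show that \eqref{eq:open} is false in cases (a) and (b).

\emph{Step 1: $\xi^{-1}(G)$ is accessible for every nonempty open
$G\subseteq\X$.} For $(\omega_0,z_0)\in\Omega\times I$, the function
$a(\omega):=(z_0-|\omega-\omega_0|)^+$ belongs to $\mathbb{B}$. If it is always
used, the long-run state distribution is the equal mixture of the laws of
$(\omega,a(\omega))$ and $a(\omega)$. Its support contains both
$(\omega_0,z_0)$ and $z_0$, so one of these distributions charges $G$. Take a
continuous $f\ge0$ with $\{f>0\}=G$. The optimal average cost for $c=-f$ is
negative. Hence so is the discounted value from $\eta$, and the claim follows.

\emph{Step 2: costs whose discounted value does not depend on the policy.} For
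$f\in C(\X)$ let
\[
\Delta f(x,a):=f(x)-\int f(x')\,q(dx'|x,a).
\]
The costs $\Delta f$ and $-\Delta f$ have average zero under all policies. Let
$v_f^-$ and $v_f^+$ be the infimum and the supremum over policies of the
discounted cost corresponding to $c=\Delta f$. Then $v_f^-\le v_f^+$ and
\begin{equation}\label{eq:null}
\eta(v_f^-)=\eta(v_f^+)=0.
\end{equation}
By Proposition~\ref{prp:fkz}, $v_f^-$ is l.s.c.\ and $v_f^+$ is u.s.c. Let
\[
Z:=\{y\in\Y:\ v_f^-(y)=v_f^+(y)\text{ for all }f\in C(\X)\}.
\]
The maps $f\mapsto v_f^\pm$ are Lipschitz in the uniform norm, so a countable
dense set of functions $f$ suffices to define $Z$. Thus $Z$ is Borel and
$\eta(Z)=1$. For $y\in\Y$ and $b\in\bar A(y)$, put
$d:=\rho(y,b)\Delta f(\xi(y),\zeta(y,b))$. The optimality equations give
\begin{equation}\label{eq:chain}
v_f^-(y)\le d+\beta\int_\Y v_f^-(y')\,\bar p(dy'|y,b)
\le d+\beta\int_\Y v_f^+(y')\,\bar p(dy'|y,b)\le v_f^+(y).
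\end{equation}
For $y\in Z$ these are equalities, so $\bar p(\Y\setminus Z|y,b)=0$. Hence
$\Y\setminus Z$ is inaccessible.

\emph{Step 3: proof of \eqref{eq:open}.} Let $\mathbf{0}\in\mathbb{B}$ be the
zero function. A Borel set with nonempty compact sections has a Borel selector
(the Arsenin--Kunugui theorem). So the reduction has stationary policies
$\psi_*$ and $\psi_0$ with $\zeta(y,\psi_*(y))=a_*$ and
$\zeta(y,\psi_0(y))=\mathbf{0}$. Let $\Lambda(y)$ be the discounted cost of
$\psi_*$ corresponding to $c(x,a)=\mathbf{1}\{x\ne\ell\}$. This function is
bounded and nonnegative, and it is positive wherever $\xi(y)\ne\ell$.

Let $f_k(x):=\min\{1,k\operatorname{dist}(x,\ell)\}$. Since
$\Delta f_k(x,a_*)=f_k(x)$, we have $v_{f_k}^-\uparrow\Lambda$ on $Z$. The
restriction of $\Lambda$ to $Z$ is therefore l.s.c. If $x\notin N$, then
$q(\{\ell\}|x,\mathbf{0})=0$, so $\lim_k\Delta f_k(x,\mathbf{0})\le0$. Passing
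to the limit in \eqref{eq:chain} gives
\begin{equation}\label{eq:growth}
\Lambda(y)\le\beta\int_\Y\Lambda(y')\,\bar p(dy'|y,\psi_0(y)),
\qquad y\in Z\setminus\xi^{-1}(N).
\end{equation}
Let $\kappa$ be the least number such that $\{\Lambda>\kappa\}$ is
inaccessible. It is finite, and it is positive by Step 1. Choose an open set
$O$ with $O\cap Z=\{y\in Z:\Lambda(y)>\beta\kappa\}$. It is accessible because
$\beta\kappa<\kappa$. By \eqref{eq:growth}, from each point of
$(O\cap Z)\setminus\xi^{-1}(N)$ the policy $\psi_0$ enters
$\{\Lambda>\kappa\}$ with positive probability. Hence $O\setminus\xi^{-1}(N)$
is inaccessible.

\emph{Step 4: case (a).} The set $N$ is closed and nowhere dense in $\X$. So
$O\setminus N$ is nonempty and open, and it is accessible by Step 1. This
contradicts \eqref{eq:open}.

\emph{Step 5: case (b).} Functions $a$ with $|\{a>0\}|<1/2$ are dense in
$\mathbb{B}$, since $(a-\epsilon)^+$ is such a function for every
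$a\in\mathbb{B}$ and $\epsilon>0$. Let $\A_0$ be a countable dense subset of
$\A$ that consists of such functions and $a_*$.

For $\mathbf{a}\in\A^n$ and an open set $W\subseteq\Y$, let
$P_{\mathbf{a}}(y,W)$ be the probability that $y_n\in W$ when $y_0=y$ and the
fixed action sequence $\mathbf{a}$ is used. By weak continuity and induction,
it is l.s.c.\ in $(y,\mathbf{a})$. Hence
\[
O_n:=\bigcup_{\mathbf{a}\in\A^n}\{P_{\mathbf{a}}(\cdot,O)>0\}
=\bigcup_{\mathbf{a}\in\A_0^n}\{P_{\mathbf{a}}(\cdot,O)>0\},\qquad O_0=O.
\]
The second union is countable. It follows that $\bar p(O_k|y,a)=0$ for all $a$
whenever $y\notin O_{k+1}$. Since $O$ is accessible, $\eta(O_n)>0$ for some
$n$. Thus $\int P_{\mathbf{a}}(y,O)\,\eta(dy)>0$ for some
$\mathbf{a}=(a_0,\dots,a_{n-1})\in\A_0^n$.

Choose $\delta\in(0,1/2)$ such that $|\{a_i>0\}|+\delta\le1/2$ whenever
$a_i\in\mathbb{B}$. Cover $\Omega$ by finitely many relatively open intervals
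of length at most $\delta$. Since $O\setminus\xi^{-1}(N)$ is inaccessible, for
one of these intervals $H$ the open set $W:=O\cap\xi^{-1}(H\times I)$ satisfies
$\int P_{\mathbf{a}}(y,W)\,\eta(dy)>0$. For $0<\epsilon\le1/4$, replace each
$a_i\in\mathbb{B}$ by
\[
a_i^\epsilon:=\max\big\{a_i,\ \min\{\epsilon,
\operatorname{dist}(\cdot,\Omega\setminus H)\}\big\}\in\mathbb{B}.
\]
These functions are positive on $H$ and converge to $a_i$ as
$\epsilon\downarrow0$. Let $\pi$ use the modified sequence and then $a_*$
forever. By lower semicontinuity and Fatou's lemma, we can fix $\epsilon$ so
that $\mathbb{P}_\eta^\pi\{y_n\in W\}>0$.

Denote the actions used by $\pi$ by $b_k$, and define a finite measure $\gamma$
on $\X\times\A$ by
\[
\gamma(c):=\E_\eta^\pi\sum_{k:\,y_k\in\Y}\beta^k\rho(y_k,b_k)\,c(\xi(y_k),b_k).
\]
By \eqref{eq:null}, $\gamma(\Delta f)=0$ for all $f\in C(\X)$. So the marginal
of $\gamma$ on $\X$ equals $\int q(\cdot|x,a)\,\gamma(dx,da)$. None of the
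actions $b_k$ can lead to $H\times\{0\}$, so this marginal vanishes on
$H\times\{0\}$. Since $\rho>0$, the event $y_n\in\xi^{-1}(H\times\{0\})$ has
probability zero under $\pi$. Therefore $W\setminus\xi^{-1}(N)$ is accessible,
which contradicts \eqref{eq:open}.
\end{proof}

\section{Capacitated inventory control with lost sales}\label{sec:inv}

Consider the inventory problem of \cite[Section~5]{FH2}. The stock lies in
$\X=[0,C]$ and the order in $\A=[0,M]$. The demands $D_n$ are independent
copies of a random variable $D\ge0$, and
\[
x_{n+1}=\min\{(x_n+a_n-D_{n+1})^+,\,C\}.
\]
The one-step cost is the sum of a fixed charge for a positive order, a linear
ordering cost, and the expectation of a continuous holding cost of $x_{n+1}$,
all nonnegative. This cost is bounded, and Assumption~WC holds for every demand
distribution.

In \cite{FH2}, an isolated state that records a lost sale is added to the
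model. It is entered with probability $\mathbb{P}\{D>x+a\}$, so the resulting
kernel is weakly continuous only if $D$ has no atoms in $(0,C+M]$.
Theorem~\ref{thm:hvag} makes the added state unnecessary and allows atoms.

\begin{thm}
Suppose $\mathbb{P}\{D>M\}>0$. Then, for $\ell=0$ and a suitable weight, the
HV-AG transformation of the problem on $[0,C]$ is weakly continuous. The
resulting discounted MDP has a stationary optimal policy, and every such policy
is average-cost optimal.
\end{thm}

\begin{proof}
The function $s(x,a):=\mathbb{P}\{D>x+a\}$ is l.s.c.\ and is at most
$q(\{0\}|x,a)$, so $s\le s_*$. The kernel $q-s\delta_0$ describes the process
killed at the first lost sale. Choose $\delta>0$ with
$\theta:=\mathbb{P}\{D>M+\delta\}>0$, and let $n:=\lfloor C/\delta\rfloor+1$. A
demand above $M+\delta$ either causes a lost sale or lowers the stock by more
than $\delta$. So $n$ consecutive such demands cause a lost sale. Hence
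Assumption~R holds with $\nu=\delta_0$, the function $s$, and the constant
$n\theta^{-n}$. It then also holds with $s_*$, and
Theorem~\ref{thm:hvag}(ii,iii) applies.
\end{proof}

\section*{Appendix}

We use three facts from \cite[Propositions~7.47, 7.48, 7.50]{BS}. Integration
with respect to a Borel kernel preserves nonnegative upper semianalytic
functions. So does taking the supremum over $A(x)$. When this supremum is
finite, it is attained within any $\epsilon>0$ by a universally measurable
selector.

\begin{proof}[Proof of Proposition~\ref{prp:mu}]
To construct $\mu$, replace $r(dy|x,a)$ by $V(y)r(dy|x,a)/V(x)$. We may thus
assume that $V=\e$. Each pair $(x,a)\in\Gr(A)$ is used by some stationary
policy, so $r(\X|x,a)\le K$. For $t\in[0,1]$, let $\mu_t$ be the increasing
limit of the iterates of $u\mapsto1+tU_ru$, started at $0$. This function is
upper semianalytic, and hence universally measurable. By monotone convergence,
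$\mu_t=1+tU_r\mu_t$.

We claim that $\mu_t\le K$ whenever $\mu_t$ is bounded. Given $\epsilon>0$,
choose a universally measurable selector $\psi$ with
$\mu_t\le1+\epsilon+R_\psi\mu_t$. Fix $x$. There is a $\phi\in\F$ that equals
$\psi$ almost everywhere with respect to the finite measure
$\sum_{n\ge0}(2K)^{-n}R_\psi^n(\cdot|x)$. By induction,
$R_\phi^n(\cdot|x)=R_\psi^n(\cdot|x)$ for all $n$. Therefore
\[
\mu_t(x)\le(1+\epsilon)K+\|\mu_t\|_\infty R_\phi^n\e(x).
\]
The last term tends to zero as $n\to\infty$, and the claim follows.

If $\mu_t\le K$ and $t\le t'\le\min\{1,\,t+1/(2K^2)\}$, then
\[
1+t'U_r(2\mu_t)\le1+2(\mu_t-1)+2(t'-t)K^2\le2\mu_t.
\]
Hence $\mu_{t'}\le2\mu_t$, and the claim gives $\mu_{t'}\le K$. Starting from
$\mu_0=\e$, we reach $\mu_1\le K$ in finitely many steps. For the original
kernel, take $\mu:=V\mu_1$. Finally, $U_r\mu\le\mu-V\le\beta_K\mu$ and
$\e\le\mu\le KV$, which gives \eqref{eq:geom}.
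\end{proof}

\end{document}
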